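# NP-Hardness of Implicit MCSP and PAC Learning without Proof Complexity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Juvekar, and Kabanets (ECCC 2026) proved NP-hardness for gap versions of the Implicit Minimum Circuit Size Problem (ImpMCSP) and of full-support PAC learning (Total-Learn). They assume subexponentially secure indistinguishability obfuscation ($i\mathcal O$), and that no propositional proof system is infinitely-often subexponentially optimal. They ask whether these assumptions are needed. We remove the second assumption, and weaken the first, in two ways.

1. (MANY-ONE) If *polynomially* secure $i\mathcal O$ exists and $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$, then both problems are NP-hard with every polynomial gap under non-uniform polynomial-size half-Levin reductions. For large polynomial gaps, they are not NP-hard under honest Levin reductions.
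2. (UNIFORM) If subexponentially secure *witness encryption* exists, then Total-Learn is NP-hard with a subexponential gap under randomized polynomial-time non-adaptive reductions. Given also a subexponentially secure one-way permutation, so is ImpMCSP.

We also derive the full conclusion of their main theorem from a weaker hypothesis, one that covers the case $\mathsf{NP}=\mathsf{coNP}$. Under their own two assumptions, we obtain a *deterministic* polynomial-time reduction whose gap exceeds every quasipolynomial.

# 1 Introduction

Whether the Minimum Circuit Size Problem (MCSP) is NP-hard has been open for decades, and cryptography now supplies evidence on both sides. Mazor and Pass [MP24] used obfuscation to rule out Levin reductions to a gap version of MCSP. These are reductions that translate witnesses in both directions. Hirahara and Ilango [HI25] gave a conditional non-Levin reduction. Besides cryptography, their proof needs unsatisfiable formulas that are hard to refute.

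**Implicit MCSP and Learning.** Goldberg, Juvekar, and Kabanets [GJK26] studied a variant in which the truth table is replaced by a circuit sampling labeled examples $(x,b)\in\{0,1\}^N\times\{0,1\}$. In Total-Learn$[T]$, every $x$ occurs with positive probability, and two cases must be distinguished:

- some circuit of size $N$ predicts the label with probability $1$;
- no circuit of size $T(N)$ predicts it with probability at least $1/2+1/T(N)$.

In ImpMCSP$[T]$, each $x$ must moreover occur with exactly one label. Hardness of ImpMCSP$[T]$ therefore implies hardness of Total-Learn$[T]$.

The main theorem of [GJK26] makes two assumptions, which we jointly call **(GJK)**:

1. (CRYPTO) subexponentially secure $i\mathcal O$ exists;
2. (PROOF COMPLEXITY) no propositional proof system is infinitely-often subexponentially optimal.

It concludes that subexponential-gap ImpMCSP is NP-hard under randomized polynomial-time half-Levin reductions, which translate witnesses forward only. It also rules out Levin reductions for a polynomial gap. The second assumption is a strong form of $\mathsf{NP}\ne\mathsf{coNP}$. The first open question of [GJK26] is whether the two assumptions are necessary.

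## 1.1 Our Results

Our main result assumes nothing about the lengths of proofs, and uses no subexponential hardness.

**Theorem 1** (Many-one hardness without proof complexity). *Assume that polynomially secure $i\mathcal O$ exists and that $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$. Then*

- *for every constant $k$, ImpMCSP$[N^k]$ is NP-hard under honest non-uniform polynomial-size half-Levin reductions that output samplers of size $O(N)$, but*
- *for every sufficiently large $k$, it is not NP-hard under honest non-uniform polynomial-size Levin reductions.*

Both hypotheses follow from (GJK), by [GJK26, Theorem 3]. The second is necessary, up to the difference between "infinitely often" and "almost everywhere". Indeed, if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then functions defined by samplers of size $O(N)$ have circuits of a fixed polynomial size. For large $k$, the reduction would have no no-instances to output.

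With non-adaptive queries, we obtain a uniform reduction and a subexponential gap, and we no longer need obfuscation.

**Theorem 2** (Uniform hardness from witness encryption). *The following problems are NP-hard under randomized polynomial-time non-adaptive reductions:*

1. *Total-Learn$[2^{N^\gamma}]$ for some $\gamma>0$, if subexponentially secure witness encryption exists;*
2. *ImpMCSP$[2^{N^\gamma}]$ for some $\gamma>0$, if in addition a subexponentially secure one-way permutation exists;*
3. *ImpMCSP$[N^k]$ for every $k$, if polynomially secure witness encryption exists.*

Our last result concerns uniform many-one reductions. We say that *hard formulas can be sampled* if, for each proof system, an efficient randomized algorithm generates contradictions that have no subexponential refutations in it (Definition 5).

**Theorem 3** (Uniform half-Levin reductions).

1. *Assume that subexponentially secure $i\mathcal O$ and one-way functions exist, and that either hard formulas can be sampled or $\mathsf{NP}=\mathsf{coNP}$. Then, for some $\gamma>0$, ImpMCSP$[2^{N^\gamma}]$ is NP-hard under randomized polynomial-time half-Levin reductions.*
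2. *Assume (GJK). Then, for some $\gamma>0$, ImpMCSP$\big[2^{2^{(\log N)^\gamma}}\big]$ is NP-hard under deterministic polynomial-time half-Levin reductions.*

The hypotheses of item 1 follow from (GJK). They also suffice for the impossibility of Levin reductions in [GJK26, Theorem 43 and the proof of Corollary 45]. Thus item 1 contains the main theorem of [GJK26]. It also applies when $\mathsf{NP}=\mathsf{coNP}$, where the proof complexity assumption of that theorem is false.

## 1.2 Comparison to Related Work

**Implicit MCSP.** The table compares the hardness results for ImpMCSP. All the reductions have polynomial time or size.

| Result | Assumptions | Gap | Reduction |
|---|---|---|---|
| [GJK26] | (GJK) | subexponential | randomized half-Levin |
| [GJK26] | (GJK), promise-BPP = promise-P | subexponential | deterministic half-Levin |
| Theorem 1 | polynomial $i\mathcal O$, $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$ | any polynomial | non-uniform half-Levin |
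| Theorem 2(2) | subexponential witness encryption and one-way permutation | $2^{N^\gamma}$ | randomized non-adaptive |
| Theorem 3(1) | a consequence of (GJK) | $2^{N^\gamma}$ | randomized half-Levin |
| Theorem 3(2) | (GJK) | super-quasipolynomial | deterministic half-Levin |

Removing the proof complexity assumption has a cost. Theorem 1 uses advice and has a polynomial gap. The reductions in Theorem 2 may ask queries outside the promise, although they are correct however those are answered. We do not obtain a uniform many-one reduction from cryptography alone.

**Learning.** Goldberg and Kabanets [GK25] derived NP-hardness of learning from witness encryption, without the full-support requirement. Appendix A of [GJK26] gives an unconditional one-query reduction to Total-Learn, whose no-instances are only guaranteed to be hard to compute *exactly*. Theorem 2 provides both full support and hardness on average.

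## 1.3 Our Techniques

**Proof sketch of Theorem 1.** An example consists of a commitment to its label, a witness encryption of the label under the SAT instance $\varphi$, and a witness-indistinguishable proof. The proof states that the first two parts are consistent, or that a trapdoor circuit $\tau$ is satisfiable. If $\varphi$ is satisfiable, we need $\tau$ to be unsatisfiable. If $\varphi$ is unsatisfiable, then a successful predictor is a refutation of $\tau$. This much follows the approach of [FLS90; KZ20; Ila25a; GJK26].

Earlier work now assumes that a hard-to-refute $\tau$ exists. We show that the opposite case is equally useful. If every unsatisfiable $\tau$ fails, the predictors form a complete non-uniform refutation system. We then take the trapdoor to be "$\varphi$ *has a refutation in this system*". This is false for satisfiable $\varphi$ and true for unsatisfiable $\varphi$, exactly as required. The same system lets the sampler label malformed commitments.

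One difficulty remains. A predictor refutes $\tau$ only if the associated $\varphi$ is known to be unsatisfiable, and different $\tau$ may need different $\varphi$. In [GJK26], $\varphi$ is checked by brute force. We instead apply the covering argument of Fortnow and Santhanam [FS11] to show that polynomially many $\varphi$ suffice. These can be hardwired.

**Proof sketch of Theorem 2.** A sampler can guess a satisfying assignment with tiny probability, and such rare events determine its support. Suppose that two circuits have exactly one satisfying assignment between them. An assignment to the first switches on an easy total function, and an assignment to the second switches on a hard one. The oracle therefore tells us which circuit is satisfiable. This is a form of the promise problem of Even, Selman, and Yacobi [ESY84]. After isolation [VV86], we read off a witness bit by bit, as in [BCGL92].

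**Proof sketch of Theorem 3.** Item 1 combines our new trapdoor with the argument of [GJK26]. For item 2, we split one long witness-indistinguishable proof into many proofs so short that a quasipolynomial-time verifier for them is affordable.

## 1.4 Further Related Work

Kuykendall and Zhandry [KZ20] used a hardwired false statement to obtain non-uniform witness hiding under a worst-case assumption. Ilango [Ila25b] and Krajíček [Kra26] replaced uniformly generated hard formulas by ones derived from demi-bits, and Definition 5 follows that idea. Ilango, Lombardi, and Tu [ILT26] give other applications of $i\mathcal O$ combined with nondeterministic hardness. Our case analysis is similar in spirit to one of Pich and Santhanam [PS19].

Hardness in $\mathsf{NP}\cap\mathsf{coNP}$ does not follow from $i\mathcal O$ and one-way functions in a black-box way [BDV21]. This is an obstacle to dropping the permutation from Theorem 2(2).

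**Remainder of the paper.** Section 2 collects definitions and known results. Section 3 gives the reductions, and Section 4 rules out Levin reductions. Section 5 lists open questions.

# 2 Preliminaries

## 2.1 Basics

The *size* of a circuit is its number of fan-in-two gates. Its *length* is the length of its description. Descriptions can be padded, and malformed ones denote the constant $0$. SAT is circuit satisfiability. By padding, it suffices to treat sufficiently long inputs. We ignore rounding.

**Definition 4** (Reductions [GK25; GJK26]). A many-one reduction from SAT to one of our problems is *half-Levin* if a second efficient map takes $\varphi$ and any satisfying assignment to a circuit witnessing the yes-case. It is *Levin* if, in addition, a third efficient map takes $\varphi$ and any circuit violating the no-case to a satisfying assignment. It is *honest* if $N\ge|\varphi|^{\Omega(1)}$.

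A randomized half-Levin reduction uses the same coins in both maps and succeeds with probability at least $0.99$. A *non-adaptive* reduction asks all its queries at once, and must be correct for every oracle consistent with the promise problem.

## 2.2 Proof Complexity

A *propositional proof system* (PPS) is a polynomial-time function $\mathcal L$ whose range is the set of unsatisfiable formulas. A preimage of $\tau$ is an $\mathcal L$-proof of $\tau$.

A *refuter for length $\ell$* is a circuit $R$ such that, for every circuit $\psi$ of length $\ell$,
$$\psi\text{ is unsatisfiable}\iff\exists z\ R(\psi,z)=1.$$

**Definition 5.** *Hard formulas can be sampled* if, for every PPS $\mathcal L$, there are $\delta>0$ and a randomized polynomial-time algorithm with the following property. For all large $a$, on input $1^a$, with probability at least $0.999$ it outputs an unsatisfiable formula of length $a$ that has no $\mathcal L$-proof shorter than $2^{a^\delta}$.

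**Lemma 6** ([KP89; Ila25a]; see [GJK26, Theorem 11]). *If no PPS is infinitely-often subexponentially optimal, then hard formulas can be sampled by deterministic algorithms.*

## 2.3 Cryptography

Write $X\approx_S Y$ if every circuit of size at most $S$ distinguishes $X$ from $Y$ with advantage less than $1/S$. A primitive has *security $S(\cdot)$* if its indistinguishability condition holds with $S=S(n)$ for all large values $n$ of its parameter. For one-way functions, we require instead that circuits of size $S$ invert with probability less than $1/S$. *Polynomially secure* means security $S$ for every polynomial $S$. *Subexponentially secure* means security $2^{n^\delta}$ for some $\delta>0$.

**Definition 7** (Primitives). All algorithms below run in polynomial time. The lengths of ciphertexts, commitments, proofs, and the public strings $\sigma,\rho$ depend only on the parameter.

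- **Obfuscation.** The circuit $i\mathcal O(C,1^n)$ always computes the same function as $C$. For equivalent $C,C'$ of the same size at most $n$, we have $i\mathcal O(C,1^n)\approx_S i\mathcal O(C',1^n)$.
- **Witness encryption.** The parameter is $n=|\varphi|$. If $\varphi(w)=1$, then $\mathsf{Dec}(\varphi,w,\mathsf{Enc}(\varphi,b;r))=b$ for every bit $b$ and every $r$. If $\varphi$ is unsatisfiable, then $\mathsf{Enc}(\varphi,0)\approx_S\mathsf{Enc}(\varphi,1)$. We take $\mathsf{Dec}$ to output a bit on every input.
- **Commitment.** For every $\sigma$, we have $\mathsf{Com}_\sigma(0)\approx_S\mathsf{Com}_\sigma(1)$. At parameter $n$, all but a $2^{-n}$ fraction of the strings $\sigma$ are *binding*, meaning that these two distributions have disjoint supports.
- **Zap** [DN07]. There are a randomized prover $P$ and a deterministic verifier $V$. The parameter is the length $\kappa$ of a circuit $\chi$. For every $\rho$ and all satisfying assignments $u,u'$ of $\chi$, the verifier $V(\rho,\chi,\cdot)$ always accepts $P(\rho,\chi,u)$, and $P(\rho,\chi,u)\approx_S P(\rho,\chi,u')$. All but a negligible fraction of the strings $\rho$ are *sound*, meaning that no unsatisfiable $\chi$ of length $\kappa$ has an accepted proof. A **NIWI** is a zap with empty $\rho$.

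**Lemma 8** (Known implications). *Items 1–3 hold both for polynomial and for subexponential security.*

1. *$i\mathcal O$ implies witness encryption [Gar+16].*
2. *One-way functions imply pseudorandom generators [HILL99] and commitments [Nao91].*
3. *$i\mathcal O$ and one-way functions imply zaps [BP15].*
4. *Polynomially secure $i\mathcal O$ and $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$ imply polynomially secure one-way functions [Kom+22].*

For the subexponential form of item 3, see [GJK26, Lemmas 16 and 17]. The verifier there is randomized. Taking $\rho$ to be the coins for polynomially many repetitions of it gives a zap, as in the proof of [GJK26, Corollary 38].

**Lemma 9** ([GJK26]). *Under (GJK), the following exist with subexponential security:*

1. *one-way functions (Lemma 31 there);*
2. *commitments with empty $\sigma$ (the scheme $\mathsf{Enc}(\psi_n,\cdot)$ in the proof of Lemma 29 there);*
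3. *a NIWI, except that its deterministic verifier takes quasipolynomial time (proof of Corollary 38 there).*

## 2.4 Learning and Implicit MCSP

**Definition 10.** A *sampler* is a circuit $\mathcal E$ mapping uniform bits to pairs $(x,b)\in\{0,1\}^N\times\{0,1\}$. It has *full support* if every $x$ occurs. It is *total* if its support is the graph of a function $f:\{0,1\}^N\to\{0,1\}$, and then it *defines* $f$. It is *$T$-hard* if every circuit $D$ of size at most $T$ satisfies
$$\Pr_{(x,b)\sim\mathcal E}[D(x)=b]<\frac12+\frac1T.$$

Instances of Total-Learn$[T]$ are full-support samplers of size $\mathsf{poly}(N)$. Instances of ImpMCSP$[T]$ are total samplers of size $\mathsf{poly}(N)$. In a yes-instance, some circuit of size at most $N$ agrees with the whole support. A no-instance is $T(N)$-hard.

In the notation of [GJK26], these problems are $\mathsf{Total\text{-}Learn}_{T,1/T}[s]$ and $\mathsf{Gap}_{T,1/T}\text{-}\mathsf{ImpMCSP}[s]$ with $s(N)=N$.

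# 3 NP-Hardness

## 3.1 Completing a Sampler

**Lemma 11.** *Given a sampler $H$, a circuit $W$, and $1^n$, one can construct in polynomial time a sampler with support*
$$\mathsf{supp}(H)\cup\{(x,b):\exists z\ W(x,b,z)=1\}.$$
*If $H$ is $2T$-hard and $2T\le2^n$, then the new sampler is $T$-hard.*

*Proof.* With probability $2^{-n}$, choose $(x,b,z)$ uniformly, and output $(x,b)$ if $W$ accepts. In every other case, output a sample of $H$. The support is as stated. A circuit of size $T$ succeeds with probability less than $1/2+1/(2T)+2^{-n}\le1/2+1/T$. □

We call this *completing $H$ by $W$*. We also *pad* samplers, by appending independent uniform bits to $x$. Padding preserves totality, full support, and the size of a consistent circuit. It preserves $T$-hardness because the extra bits can be fixed by averaging. We use the same name for a function and its padded version.

## 3.2 Examples with a Trapdoor

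Fix a witness encryption scheme, a commitment scheme, and a zap. Consider a tuple $\Theta=(\varphi,\tau,\sigma,\rho)$, where $\varphi$ is a circuit of length $n$ and $\tau$ is a circuit of length $a\ge n$. Commitments use parameter $n$. For strings $c$ and $e$ of commitment and ciphertext length, define
$$\chi_{c,e}(b,r,r',z)=\big[c=\mathsf{Com}_\sigma(b;r)\ \wedge\ e=\mathsf{Enc}(\varphi,b;r')\big]\ \vee\ \tau(z).$$
Pad these circuits to a common length $\kappa(n,a)\ge n$, where $\kappa$ is a fixed polynomial.

The sampler $H_\Theta$ works as follows.

1. Choose $b,r,r'$ uniformly. Set $c=\mathsf{Com}_\sigma(b;r)$ and $e=\mathsf{Enc}(\varphi,b;r')$.
2. Sample $\pi\leftarrow P(\rho,\chi_{c,e},(b,r,r',0))$.
3. Output $((c,e,\pi),b)$.

For an arbitrary $x=(c,e,\pi)$, write $A(x)=V(\rho,\chi_{c,e},\pi)$, and define
$$f_\Theta(x)=A(x)\wedge[\exists r\ \ c=\mathsf{Com}_\sigma(1;r)],\qquad C_{\Theta,w}(x)=A(x)\wedge\mathsf{Dec}(\varphi,w,e).$$

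Let $\theta_c$ be the circuit $r\mapsto[c=\mathsf{Com}_\sigma(1;r)]$, padded to a fixed polynomial length $\ell=\ell(n)\ge n$. Consider three conditions on $(x,b,z)$. The last involves a refuter $R$ for length $\ell$, whose own length is at most $a$.

- **(W1)** $A(x)=0$ and $b=0$.
- **(W2)** $A(x)=1$ and $c=\mathsf{Com}_\sigma(b;z)$.
- **(W3)** $R(\theta_c,z)=1$ and $b=0$.

Each condition reads as many bits of $z$ as it needs. Let $\mathcal E_\Theta$ be $H_\Theta$ completed by "(W1) or (W2)". Let $\mathcal E^R_\Theta$ be $H_\Theta$ completed by "(W1), (W2), or (W3)".

Fix a polynomial $N(n,a)\ge n$ that bounds $|x|$ and the sizes of these samplers and of $C_{\Theta,w}$. Pad both samplers to example length $N=N(n,a)$. They then have size $O(N)$. All these circuits can be constructed in polynomial time from $\Theta$, together with $R$ or $w$ where relevant.

**Lemma 12** (Labels). *Let $\sigma$ be binding.*

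1. *$\mathcal E^R_\Theta$ is total and defines $f_\Theta$.*
2. *If $\rho$ is sound and $\tau$ is unsatisfiable, then $\mathcal E_\Theta$ is total and defines $f_\Theta$. If also $\varphi(w)=1$, then $C_{\Theta,w}$ computes $f_\Theta$ on every input.*

*Proof.* Each of the three conditions implies $f_\Theta(x)=b$. For (W2) with $b=0$, this uses binding. Every output of $H_\Theta$ satisfies (W2) for some $z$. Hence both supports lie in the graph of $f_\Theta$, and it remains to show that every $x$ occurs. Condition (W1) covers $A(x)=0$, so suppose $A(x)=1$.

For item 1, if $\theta_c$ is satisfiable, then (W2) applies with $b=1$. Otherwise (W3) applies.

For item 2, soundness of $\rho$ shows that $\chi_{c,e}$ is satisfiable. Since $\tau$ is not, there are $b,r,r'$ with $c=\mathsf{Com}_\sigma(b;r)$ and $e=\mathsf{Enc}(\varphi,b;r')$. So (W2) applies and $f_\Theta(x)=b$. If $\varphi(w)=1$, correctness of decryption gives $C_{\Theta,w}(x)=b$. When $A(x)=0$, both functions vanish. □

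**Lemma 13** (Hiding). *There is a polynomial $q$ with the following property. Suppose that the encryption and commitment at parameter $n$, and the zap at parameter $\kappa(n,a)$, satisfy their indistinguishability conditions with $S\ge2T+q(a)$. If $\varphi$ is unsatisfiable and $\tau$ is satisfiable, then $H_\Theta$ is $T$-hard, for all $\sigma$ and $\rho$.*

*Proof.* Fix $z$ with $\tau(z)=1$, and let $\mathsf{Sim}(c,e)=P(\rho,\chi_{c,e},(0,0,0,z))$. This is a randomized circuit of size at most $q(a)$, for a fixed polynomial $q$.

Let $X_b$ be the distribution of $x$ given the label $b$. Let $Y_{b,b'}$ be the distribution of $(c,e,\mathsf{Sim}(c,e))$ for independent $c\leftarrow\mathsf{Com}_\sigma(b)$ and $e\leftarrow\mathsf{Enc}(\varphi,b')$. Consider the sequence
$$X_0,\quad Y_{0,0},\quad Y_{1,0},\quad Y_{1,1},\quad X_1.$$
A circuit of size $T$ distinguishes consecutive terms with advantage less than $1/S$. For the first and last steps, fix $r,r'$ and apply witness indistinguishability. For the middle steps, apply security of the commitment and of the encryption, respectively, to a distinguisher of size $T+q(a)$.

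The total advantage is less than $4/S$. As the label is uniform, the prediction probability is less than $1/2+2/S\le1/2+1/T$. □

## 3.3 NP-Hardness under Half-Levin Reductions

By Lemma 8, the next theorem implies the first item of Theorem 1.

**Theorem 14.** *Assume that polynomially secure witness encryption, zaps, and one-way functions exist. Then, for every $k\ge1$, ImpMCSP$[N^k]$ is NP-hard under an honest non-uniform polynomial-size half-Levin reduction that outputs samplers of size $O(N)$.*

*Proof.* Fix a large input length $n$. Fix a binding $\sigma$, and a sound $\rho$ for each zap parameter used below. These are part of the advice, and we abbreviate $\Theta$ to $(\varphi,\tau)$. For any polynomials $a(n)$ and $T(n)$, the security hypothesis of Lemma 13 holds for all large $n$. We use it for just two such pairs.

For a tuple $\bar\psi=(\psi_1,\dots,\psi_n)$ of circuits of length $\ell$, let $\tau_{\bar\psi}$ be their disjunction, padded to a fixed polynomial length $a_1(n)$. Set
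$$N_1=N(n,a_1),\qquad T=2N_1^k.$$
Say that $\varphi$ *breaks* $\bar\psi$ if $\varphi$ is an unsatisfiable circuit of length $n$ and $H_{(\varphi,\tau_{\bar\psi})}$ is not $T$-hard. Let $U$ be the set of unsatisfiable circuits of length $\ell$. The advice records which of the following two cases holds at length $n$.

**Case 1: some $\bar\psi\in U^n$ is broken by no $\varphi$.**

Include $\bar\psi$ in the advice. On input $\varphi$, set $\Theta=(\varphi,\tau_{\bar\psi})$ and output $\mathcal E_\Theta$. Map a witness $w$ to $C_{\Theta,w}$.

The trapdoor is unsatisfiable. By Lemma 12(2), the output is total, and if $\varphi(w)=1$ then $C_{\Theta,w}$ witnesses the yes-case. If $\varphi$ is unsatisfiable, then $H_\Theta$ is $T$-hard by the choice of $\bar\psi$. The output is then $N_1^k$-hard by Lemma 11.

**Case 2: every $\bar\psi\in U^n$ is broken by some $\varphi$.**

We first build a refuter.

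**Claim 15.** *There are unsatisfiable circuits $\varphi_1,\dots,\varphi_t$ of length $n$, with $t\le\ell+1$, such that each $\psi\in U$ is an entry of a tuple broken by some $\varphi_j$.*

*Proof of Claim 15.* This is the covering argument of [FS11]. Let $U'\subseteq U$ be the set not yet covered, and suppose it is nonempty. There are at most $2^n$ circuits $\varphi$, so one of them breaks at least $|U'|^n/2^n$ tuples in $(U')^n$. Let $Z\subseteq U'$ be the set of entries of those tuples. Then $|Z|^n\ge|U'|^n/2^n$, so $|Z|\ge|U'|/2$. Add this $\varphi$ to the list and remove $Z$ from $U'$. Since $|U|\le2^\ell$, the process ends within $\ell+1$ rounds. □

**Claim 16.** *There is a refuter $R$ for length $\ell$ of size $\mathsf{poly}(T)$.*

*Proof of Claim 16.* Consider all triples $(j,\bar\psi,D)$ in which $j\le t$, the tuple $\bar\psi\in(\{0,1\}^\ell)^n$ is arbitrary, and $D$ is a predictor of size at most $T$. There are $2^{\mathsf{poly}(T)}$ triples. For each, let $p$ be the success probability of $D$ on $H_{(\varphi_j,\tau_{\bar\psi})}$.

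Choose $M$ independent strings of sampler coins, and let $\hat p$ be the empirical success rate on them. Hoeffding's inequality gives
$$\Pr\big[|\hat p-p|>1/(4T)\big]\le2e^{-M/(8T^2)}.$$
For some $M=\mathsf{poly}(T)$, a union bound yields one choice of strings with $|\hat p-p|\le1/(4T)$ for all triples. Hardwire these strings, along with $\sigma,\rho,\varphi_1,\dots,\varphi_t$. Let $R(\psi,(j,\bar\psi,D))$ accept if and only if the triple is well formed, $\psi$ is an entry of $\bar\psi$, and
$$\hat p\ge\frac12+\frac3{4T}.$$

If $\psi$ is unsatisfiable, Claim 15 supplies a triple containing $\psi$ with $p\ge1/2+1/T$, and $R$ accepts it.

If $\psi$ is satisfiable, then so is $\tau_{\bar\psi}$ for every tuple containing $\psi$. Every $\varphi_j$ is unsatisfiable, so Lemma 13, applied with $2T$, gives $p<1/2+1/(2T)$. Hence $R$ rejects. □

We now give the reduction for Case 2. Include $R$ in the advice. On input $\varphi$, pad it to a circuit $\varphi^+$ of length $\ell$, and set
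$$\tau_\varphi(z)=R(\varphi^+,z).$$
Pad $\tau_\varphi$ to a polynomial length $a_2(n)$ that also bounds the length of $R$, and let $N_2=N(n,a_2)$. Set $\Theta=(\varphi,\tau_\varphi)$ and output $\mathcal E^R_\Theta$. Map a witness $w$ to $C_{\Theta,w}$. By Lemma 12(1), the output is total and defines $f_\Theta$.

**Completeness.** If $\varphi(w)=1$, then $\tau_\varphi$ is unsatisfiable. By Lemma 12(2), the circuit $C_{\Theta,w}$ computes $f_\Theta$. Its size is at most $N_2$.

**Soundness.** If $\varphi$ is unsatisfiable, then $\tau_\varphi$ is satisfiable. Apply Lemma 13 with the polynomials $a_2$ and $2N_2^k$. It shows that $H_\Theta$ is $2N_2^k$-hard, so the output is $N_2^k$-hard by Lemma 11.

In both cases, the advice length and running time are polynomial in $n$, and the example length is at least $n$. □

## 3.4 NP-Hardness from Witness Encryption

This subsection uses neither zaps nor commitments. Let $\alpha,\beta$ be circuits of length $n$, and let $B$ be a sampler of pairs $(y,b)$.

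Let $H$ draw $(y,b)\leftarrow B$ and $e\leftarrow\mathsf{Enc}(\alpha,b)$, and output $((y,e),b)$. Define $Q(\alpha,\beta,B)$ by completing $H$ by the disjunction of two conditions on $((y,e),b,(w,r))$:

- **(Q1)** $\alpha(w)=1$ and $b=\mathsf{Dec}(\alpha,w,e)$;
- **(Q2)** $\beta(w)=1$ and $B(r)=(y,b)$.

Pad it to an example length $N=\mathsf{poly}(n+|y|)$ that is at least $n$ and at least the size of the decryption circuit.

**Lemma 17.**

1. *If $\alpha$ has exactly one satisfying assignment and $\beta$ has none, then $Q(\alpha,\beta,B)$ is total, and its function has a circuit of size at most $N$.*
2. *Suppose $\alpha$ is unsatisfiable and $\beta$ is satisfiable. If $B$ has full support, or is total, then the same holds for $Q(\alpha,\beta,B)$. If $B$ is $T$-hard, $\mathsf{Enc}(\alpha,0)\approx_T\mathsf{Enc}(\alpha,1)$, and $T\le2^n$, then $Q(\alpha,\beta,B)$ is $T/4$-hard.*

*Proof.* For item 1, let $w$ be the satisfying assignment. Condition (Q2) never holds. Condition (Q1) contributes exactly the graph of $(y,e)\mapsto\mathsf{Dec}(\alpha,w,e)$. This graph contains $\mathsf{supp}(H)$ by correctness of decryption.

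For item 2, condition (Q1) never holds. The support therefore consists of all $((y,e),b)$ with $(y,b)\in\mathsf{supp}(B)$ and $e$ arbitrary. This proves the first assertion.

Now let $D$ have size at most $T$. For each fixed $(y,b)$, replacing $e$ by an encryption of $0$ changes the success probability of $D$ by less than $1/T$. After the replacement, $e$ is independent of $(y,b)$. Fixing $e$ gives a predictor for $B$, which succeeds with probability less than $1/2+1/T$. Thus $H$ is $T/2$-hard, and Lemma 11 applies. □

*Proof of Theorem 2.* We first choose $B$ for each item.

1. Let $y$ and $b$ be independent uniform bits. This sampler has full support and is $T$-hard for every $T$.
2. Let $F$ be the one-way permutation on $\{0,1\}^n$, and set $B(r,u)=((F(r),u),\langle r,u\rangle\bmod2)$. This sampler is total. By the Goldreich–Levin theorem [GL89], it is $2^{n^\delta}$-hard for some $\delta>0$.
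3. Fix $N=\mathsf{poly}(n)$ large enough for all $|y|\le n$, and put $T=4N^k$. Choose a random function $h$ on $d=\lceil4\log T\rceil\le n$ bits. Let $B$ output $(y,h(y))$ for uniform $y$. This sampler is total and has size $\mathsf{poly}(N)$. A fixed circuit agrees with $h$ on at least a $1/2+1/T$ fraction of inputs with probability at most $e^{-2T^2}$. There are $2^{O(T\log T)}$ circuits of size $T$, so $B$ is $T$-hard with probability $1-o(1)$.

In items 1 and 2, take $T=2^{n^\delta}$, with $\delta<1$ small enough for both $B$ and the encryption. Since $N=\mathsf{poly}(n)$, we have $T/4\ge2^{N^\gamma}$ for some $\gamma>0$ and all large $n$.

Given $\varphi$ with $m$ variables, one trial proceeds as follows.

> Apply Valiant–Vazirani isolation [VV86]. This gives a circuit $\varphi'$ whose satisfying assignments all satisfy $\varphi$. If $\varphi$ is satisfiable, then $\varphi'$ has exactly one satisfying assignment with probability $\Omega(1/m)$.
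>
> For each $i\le m$, let $\alpha_i=\varphi'\wedge[w_i=0]$ and $\beta_i=\varphi'\wedge[w_i=1]$, padded to a common polynomial length $n\ge|\varphi|$. Query $Q(\alpha_i,\beta_i,B)$. Set $\tilde w_i=0$ if the answer is yes, and $\tilde w_i=1$ otherwise.

Run $\Theta(|\varphi|^2)$ independent trials in parallel. Accept if some resulting $\tilde w$ satisfies $\varphi$.

An unsatisfiable $\varphi$ is never accepted, whatever the oracle answers. For satisfiable $\varphi$, with probability $1-2^{-\Omega(|\varphi|)}$ some trial has both a unique assignment $w$ and a $T$-hard $B$. In that trial, Lemma 17 makes query $i$ a yes-instance when $w_i=0$ and a no-instance when $w_i=1$. Hence $\tilde w=w$. □

**Remark 18.** The permutation serves only to produce $B$. It can be replaced by any randomized polynomial-time algorithm that outputs a total $2^{n^\delta}$-hard sampler with probability at least $1/2$. So, given subexponentially secure witness encryption, subexponential-gap ImpMCSP is NP-hard as soon as one can generate no-instances of it.

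## 3.5 Uniform Half-Levin Reductions

The second half of the next proof adapts the soundness argument of [GJK26, Theorem 33].

**Lemma 19.** *Assume that subexponentially secure one-way functions exist. Suppose the witness encryption, commitment, and zap all have security $S$, where $S$ is nondecreasing, computable in time $\mathsf{poly}(n)$, and satisfies $n^{(\log n)^2}\le S(n)\le2^n$ for large $n$.*

*If $\mathsf{NP}=\mathsf{coNP}$ or hard formulas can be sampled, then there is a randomized polynomial-time half-Levin reduction from SAT to ImpMCSP with $n\le N\le\mathsf{poly}(n)$ whose no-instances are $S(n)/16$-hard. It is deterministic if $\sigma$ and $\rho$ are empty and hard formulas can be sampled deterministically.*

*Proof.* Put $T=S(n)/8$. By Lemma 13, there is a constant $n_0$ such that the following holds whenever $n\ge n_0$ and $n\le a\le n^{\log n}$:

> $(*)$ If $\varphi$ is unsatisfiable and $\tau$ is satisfiable, then $H_\Theta$ is $2T$-hard, for all $\sigma,\rho$.

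The reduction chooses $\sigma$ and $\rho$ uniformly. They are binding and sound except with negligible probability. The witness map is $w\mapsto C_{\Theta,w}$.

**When $\mathsf{NP}=\mathsf{coNP}$.** A refuter $R$ for length $\ell$ can be constructed in polynomial time. Use the reduction from Case 2 of Theorem 14. Lemma 12 gives totality and completeness. Soundness follows from $(*)$ and Lemma 11.

**When hard formulas can be sampled.** For a suitable constant $c\ge2$, there is a generator $G$ from $n^c$ bits to $2^n$ bits, computable in time $2^{O(n)}$, whose output is $\approx_{2^{2n}}$ uniform. To obtain it, iterate a pseudorandom generator of security $2^{n^2}$. The hybrid argument loses only a factor $2^{O(n)}$.

Define a PPS $\mathcal L$. Besides truth-table proofs, it accepts strings of length $2^{n^c}$, for sufficiently large $n\ge n_0$, that encode a padded pair $(\Theta,D)$. Here $|\varphi|=n$, the trapdoor $\tau$ is a formula of length between $n$ and $n^{\log n}$, and $D$ has size at most $T$. The system performs two checks:

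1. $\varphi$ is unsatisfiable, by exhaustive search;
2. $D$ has success rate at least $1/2+3/(4T)$ on $H_\Theta$, when the sampler's coins come from $G$ and all seeds are enumerated.

If both pass, it outputs $\tau$. On invalid proofs it outputs a fixed contradiction.

The checks take time polynomial in $2^{n^c}$. The computed rate is within $2^{-2n}\le1/(4T)$ of the true success probability. By $(*)$, every output is therefore unsatisfiable. Conversely, if $\varphi$ is unsatisfiable and $H_\Theta$ is not $T$-hard, then $\tau$ has an $\mathcal L$-proof of length $2^{n^c}$.

Take the algorithm and the constant $\delta$ that Definition 5 provides for $\mathcal L$. Choose an integer $d>c/\delta$. On input $\varphi$, the reduction samples $\tau$ of length $a=n^d$ and outputs $\mathcal E_\Theta$.

With probability at least $0.999$, the formula $\tau$ is unsatisfiable and has no $\mathcal L$-proof of length $2^{n^c}$. Lemma 12(2) then gives totality and completeness. For unsatisfiable $\varphi$, the sampler $H_\Theta$ must be $T$-hard, so $\mathcal E_\Theta$ is $T/2$-hard.

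The reduction uses randomness only to choose $\sigma$, $\rho$, and $\tau$. This proves the last assertion. □

For a deterministic reduction, we need a NIWI with a polynomial-time verifier. The construction below combines local proofs about committed values, as in [GOS06], with the standard device of switching between two copies of a witness.

**Lemma 20.** *Under (GJK), there is a NIWI with a deterministic polynomial-time verifier and security $2^{2^{(\log\kappa)^\eta}}$, for some $\eta>0$.*

*Proof.* We use the commitment of Lemma 9 at a small parameter $m$, and the NIWI of Lemma 9 on statements of a fixed length $\mathsf{poly}(m)\ge m$. Call these proofs *short*. Both primitives have security $2^{m^\delta}$ for some $\delta>0$. A short proof is verified in time $2^{(\log m)^v}$ for a constant $v\ge1$. Set
$$m=2^{(\log\kappa)^{1/(2v)}},$$
so that this time is at most $\kappa$.

Convert the statement $\chi$ to an equisatisfiable 3-CNF with clauses $K_1,\dots,K_t$, by introducing a variable for each gate. A witness for $\chi$ extends efficiently to a satisfying assignment $u$. The prover commits, bit by bit, to two copies of $u$, numbered $0$ and $1$. For each pair $(i,j)\in[t]^2$, it gives a short proof of this statement about at most six commitments:

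> The commitments in copy $0$ to the variables of $K_i$ open to values satisfying $K_i$, or the commitments in copy $1$ to the variables of $K_j$ open to values satisfying $K_j$.

The prover uses the openings of copy $0$ as witnesses. The verifier checks all $t^2$ short proofs. Both run in polynomial time, and completeness is perfect.

**Soundness.** By binding, each copy determines an assignment, where a string with no opening is read as $0$. If $\chi$ is unsatisfiable, the first assignment violates some $K_i$ and the second violates some $K_j$. Statement $(i,j)$ is then false, so the verifier rejects.

**Witness indistinguishability.** Describe a hybrid by the assignments in the two copies and the copy whose openings are used. For satisfying assignments $u,u'$, consider
$$(u,u,0),\quad(u,u',0),\quad(u,u',1),\quad(u',u',1),\quad(u',u',0).$$
The first and third transitions change commitments whose openings are unused. Change these one at a time, using hiding. The second and fourth transitions change the witnesses of short proofs. Change these one at a time, using witness indistinguishability.

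There are $\mathsf{poly}(\kappa)$ steps, each with size overhead $\mathsf{poly}(\kappa)$. The resulting security is $2^{m^\delta}/\mathsf{poly}(\kappa)$. For large $\kappa$, this exceeds the stated bound with $\eta=1/(4v)$. □

*Proof of Theorem 3.* For item 1, Lemma 8 supplies all three primitives with security $S(n)=2^{n^\delta}$, for some $0<\delta<1$. Apply Lemma 19. Since $N\le\mathsf{poly}(n)$, we have $S(n)/16\ge2^{N^\gamma}$ for some $\gamma>0$.

For item 2, take the witness encryption from Lemma 8, the one-way function and commitment from Lemma 9, and the NIWI from Lemma 20. By Lemma 6, the deterministic case of Lemma 19 applies with $S(n)=2^{2^{(\log n)^\eta}}$. Since $\log N=O(\log n)$, the claimed gap holds with $\gamma=\eta/2$. □

# 4 Conditional Impossibility of Levin Reductions

The next theorem, with Lemma 8(4), proves the second item of Theorem 1. The idea is due to Mazor and Pass [MP24], and was applied to these problems in [GJK26]. We include a proof for non-uniform reductions and polynomial security.

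**Theorem 21.** *Assume that polynomially secure $i\mathcal O$ and one-way functions exist. For all sufficiently large $k$, there is no honest polynomial-size Levin reduction from SAT to Total-Learn$[N^k]$ or to ImpMCSP$[N^k]$.*

*Proof.* Let $k$ be large enough that obfuscating a circuit with $N$ inputs and $N$ gates, at parameter $N$, gives size at most $N^k$. Suppose a reduction exists, with witness map $g$ and recovery map $h$.

Let $F$ be one-way. Choose independent uniform $w_0,w_1\in\{0,1\}^\lambda$, put $y_i=F(w_i)$, and define
$$\varphi(w)=[F(w)=y_0]\vee[F(w)=y_1],$$
padded to a fixed polynomial length of at least $\lambda$. Pad $g(\varphi,w_i)$ to exactly $N$ gates, and let $D_i$ be its obfuscation. Define
$$p_{ij}=\Pr[F(h(\varphi,D_i))=y_j].$$

The circuit $D_0$ has size at most $N^k$ and predicts perfectly. So $h$ recovers a satisfying assignment from it, and $p_{00}+p_{01}\ge1$.

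Both $\varphi$ and $D_0$ can be computed from $w_0$ and $y_1$. By one-wayness, $p_{01}$ is negligible. Symmetrically, so is $p_{10}$.

The instance has full support, so $g(\varphi,w_0)$ and $g(\varphi,w_1)$ compute the same function. Honesty gives $N\ge\lambda^{\Omega(1)}$. By the security of $i\mathcal O$, the difference $|p_{00}-p_{10}|$ is negligible. Thus $p_{00}+p_{01}$ is negligible, a contradiction. □

# 5 Open Questions

Can the advice in Theorem 1 be removed? Does subexponential security give a subexponential gap in that theorem? Our case analysis does not, since the smallest refuters might have intermediate size, such as $n^{\log n}$. Finally, can zaps be eliminated from Theorem 14?
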